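\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title{Consistency of MEC-Cox: A Short Proof for\\
ATT Marginal Hazard-Ratio Estimation with Calibrated Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-arm survival trial can be compared with external controls once the controls have been reweighted to resemble the trial population. The MEC-Cox estimator of Lee, Kwon, and Kim (2026) calibrates estimated propensity odds on cross-fitted prognostic summaries and inserts the resulting weights into a Cox score. We give a short, self-contained proof of its consistency for the marginal log-hazard ratio among the treated, including the identification step. An exact identity and monotonicity show that the calibrated weights converge in mean absolute error. Bounded convergence at a randomly chosen patient then gives the limit of the score, whose sign is explicit. The proof uses no linearization of the weights, no uniform law of large numbers, and no asymptotic theory for the Cox model.
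\end{abstract}

\section{Introduction}

When a survival trial has no control arm, its patients are often compared with controls from a registry or an earlier study. The two cohorts rarely share a covariate distribution. A common remedy is to weight each control by the odds of belonging to the trial and to fit a weighted Cox model \citep{cox1975,binder1992}. Under a marginal structural model \citep{hernan2000}, the fitted coefficient estimates the log-hazard ratio in the trial population, an analogue of the average treatment effect on the treated (ATT).

Estimated weights complicate the analysis, because they appear inside a ratio of risk-set sums whose denominator shrinks with time. \citet{zhao2026} prove consistency for weights from a multinomial logistic model. For randomized trials, \citet{zhang2026} treat calibration weights by linearizing the ratio. These results do not cover weights learned by an arbitrary algorithm.

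That case was taken up by \citet{lkk2026}, hereafter LKK. Their MEC-Cox estimator uses the machine-learning-assisted generalized entropy calibration (MEC) of \citet{leekim2026}, which descends from survey calibration \citep{deville1992}. Their main result, Theorem~2, is the consistency of this estimator, and it rests on an identification result, their Theorem~1. Their proof, the only one we know, first shows that the starting weights nearly satisfy the calibration constraint. It then expands the dual equation to bound the Lagrange multiplier, expands each weight in that multiplier, compares three Cox scores uniformly in the parameter, and applies a $Z$-estimation theorem. Uniform convergence of the score with the true weights is a hypothesis, and the passage from weights to scores is referred to regularity conditions on the risk sets.

We prove both theorems from three observations.
\begin{enumerate}[leftmargin=1.5em,itemsep=0.2em]
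\item The inner product of the multiplier with the initial imbalance is, up to sign, a sum of nonnegative terms, one for each control. A term is small only if that control's weight has barely moved. Since the weights are positive and their total is fixed, they converge in mean absolute error.
\item The risk-set ratio lies in $[0,1]$. It is therefore enough to find its limit at the follow-up time of one randomly chosen patient, which takes only Chebyshev's inequality.
\item The sample score is monotone, and its limit is a positive multiple of $e^{\theta_{ATT}}-e^\theta$. Convergence at two parameter values then locates every root.
\end{enumerate}

Several ingredients are borrowed. The opening balance step and the cancellation in the population score follow LKK, and conditioning on training folds is standard \citep{chernozhukov2018}. The sum in the first observation is the symmetrized Bregman divergence; \citet{leekim2026} assume a bound on it to prove consistency for a mean. Bounding a Bregman divergence through a Lagrange multiplier is familiar from convex regularization \citep{burger2004}, and the use of positivity and total mass is the argument of \citet{scheffe1947}. Locating a root by monotonicity is classical \citep[Lemma~5.10]{vdv1998}, as is its concave form for the Cox model \citep{andersen1982,hjort1993}. Our contribution is to combine these devices with the second observation into a direct proof, which invokes no theorem from these works.

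Section~\ref{sec:setting} gives the model and a limit theorem for general weights. Section~\ref{sec:mec} defines MEC-Cox, states its consistency, and compares our hypotheses with those of LKK. Section~\ref{sec:discussion} is a brief discussion, and the Appendix contains the proofs.

\section{Weighted Cox Estimation of the ATT Marginal Hazard Ratio}
\label{sec:setting}

\subsection{Survival setting and causal estimand}

\paragraph{Observed data.}
A patient has covariates $X$, a source indicator $A$, potential event times $T^0,T^1$, an event time $T$, and a censoring time $C$. Treated trial patients have $A=1$ and external controls have $A=0$. We observe $n$ independent copies $O_i$ of $O=(X,A,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Write
\[
p_a=\Pr(A=a)>0,\qquad \pi(X)=\Pr(A=1\mid X),\qquad
\I_a=\{i:A_i=a\},\qquad n_a=|\I_a|.
\]
Censoring is independent within each source:
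\begin{equation}\label{eq:cens}
C\perp(T^0,T^1,X)\mid A.
\end{equation}
An analysis that stops at time $\tau$ is covered by replacing $C$ with $\min(C,\tau)$.

\paragraph{Causal assumptions.}
These are the assumptions of LKK.
\begin{itemize}[leftmargin=1.5em,label={},itemsep=0.2em]
\item \textbf{\textit{A1. Consistency.}} $T=AT^1+(1-A)T^0$.
\item \textbf{\textit{A2. Survival transportability.}} Given $X$, the law of $T^0$ is the same in both sources.
\item \textbf{\textit{A3. Positivity.}} For some $\epsilon>0$, we have $\pi\le1-\epsilon$ on the support of $X$ given $A=1$.
\end{itemize}

\paragraph{Parameter of interest.}
Given $A=1$, let $T^a$ have a density, with hazard function $\alpha_a$. The target $\theta_{ATT}$ is specified by the marginal model
\begin{equation}\label{eq:ph}
\alpha_1(t)=e^{\theta_{ATT}}\alpha_0(t).
\end{equation}

\subsection{Identification and the limit of the weighted score}

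The true weights are $\omega=A+(1-A)q(X)$, where $q=\pi/(1-\pi)$. Off the support in A3, $\pi(X)=0$ almost surely, so $0\le\omega\le1/\epsilon$. Conditioning on $X$ gives
\begin{equation}\label{eq:transport}
\E\{(1-A)q(X)f(X)\}=\E\{\pi(X)f(X)\}=\E\{Af(X)\}
\end{equation}
whenever the last expectation exists. For nonnegative weights $v=(v_1,\dots,v_n)$, the Cox score is
\[
U_n^v(\theta)=\sum_{i=1}^n v_i\delta_i\{A_i-\overline A(Y_i;\theta)\},
\qquad
\overline A(t;\theta)=\frac{e^\theta R_1(t)}{R_0(t)+e^\theta R_1(t)},
\]
where $R_a(t)=n^{-1}\sum_{j\in\I_a}v_jI(Y_j\ge t)$. Throughout, $0/0=0$. The population counterpart of $R_a$ is $r_a(t)=\E\{\omega I(A=a,Y\ge t)\}$.

\begin{theorem}\label{thm:score}
Assume A1--A3, \eqref{eq:cens}, and \eqref{eq:ph}. Let $v_1,\dots,v_n\ge0$ depend on the data in any way, subject to
\[
\Delta_n:=\frac1n\sum_{i=1}^n|v_i-\omega_i|=o_p(1).
\]
Then, for every $\theta\in\mathbb R$,
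\begin{equation}\label{eq:U}
\frac1nU_n^v(\theta)\pto U(\theta):=
\bigl(e^{\theta_{ATT}}-e^\theta\bigr)
\int_0^\infty\frac{r_0(t)r_1(t)}{r_0(t)+e^\theta r_1(t)}\,\alpha_0(t)\,dt .
\end{equation}
In particular, $U(\theta_{ATT})=0$. If $U$ has no other root, then $U_n^v$ has a root with probability tending to one, and any choice of root converges in probability to $\theta_{ATT}$.
\end{theorem}

The case $v_i=\omega_i$ gives Theorem~1 of LKK.

\section{Generalized Entropy Calibration for Weighted Cox Regression}
\label{sec:mec}

\subsection{The MEC-Cox estimator}

Fix $K$ and split the patients into folds $\J^{(1)},\dots,\J^{(K)}$, using only the source indicators and independent randomization. The split is stratified, so that
\[
n_{ak}:=|\I_a\cap\J^{(k)}|=|\J^{(k)}|\,n_a/n+o_p(n).
\]
The observations outside fold $k$ are used to fit a propensity score $\widehat\pi^{(-k)}$ and a calibration basis $\widehat h^{(-k)}$. The score is truncated so that $0<\widehat\pi^{(-k)}\le1-\epsilon'$ for a fixed $\epsilon'>0$. The basis takes values in $\mathbb R^p$, with $p$ fixed, and its first coordinate is $1$. For $i\in\J^{(k)}$, put $\widehat\pi_i=\widehat\pi^{(-k)}(X_i)$ and $\widehat h_i=\widehat h^{(-k)}(X_i)$. The baseline weights are
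\[
\widehat d_i=\frac{n_1\widehat q_i}{\sum_{j\in\I_0}\widehat q_j},
\qquad \widehat q_i=\frac{\widehat\pi_i}{1-\widehat\pi_i},
\qquad i\in\I_0.
\]

Let $G$ be strictly convex and twice continuously differentiable on $(0,\infty)$, so that $g=G'$ is continuous and strictly increasing. Among positive weights that balance $\widehat h$ between the sources, MEC selects those closest to $\widehat d$ in the Bregman divergence of $G$. In dual form they are $\widehat w_i=w_i(\widehat\lambda)>0$, where $F(\widehat\lambda)=0$ and
\begin{equation}\label{eq:dual}
w_i(\lambda)=g^{-1}\{g(\widehat d_i)+\lambda^\top\widehat h_i\},
\qquad
F(\lambda)=\sum_{i\in\I_0}w_i(\lambda)\widehat h_i-\sum_{i\in\I_1}\widehat h_i .
\end{equation}
Set $\widehat d_i=\widehat w_i=1$ for $i\in\I_1$. The MEC-Cox estimator $\widehat\theta_{\rm MEC}$ is a root of $U_n^{\widehat w}$.

\subsection{Consistency of the MEC-Cox estimator}

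Below, $\E_a$ integrates over the law of $X$ given $A=a$, with the fitted functions held fixed.

\begin{theorem}\label{thm:mec}
Assume A1--A3, \eqref{eq:cens}, and \eqref{eq:ph}, and let $U$ have a unique root. Suppose that the following conditions hold.
\begin{itemize}[leftmargin=1.5em,label={},itemsep=0.3em]
\item \textbf{C1. Consistent propensity score.} $\E_0[\{\widehat\pi^{(-k)}(X)-\pi(X)\}^2]=o_p(1)$ for each $k$.
\item \textbf{C2. Bounded basis.} $\E_a\|\widehat h^{(-k)}(X)\|^2=O_p(1)$ for each $k$ and for $a=0,1$.
\item \textbf{C3. Regular calibration.} With probability tending to one, $F(\lambda)=0$ has a solution $\widehat\lambda$. In addition, at least one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.1em]
\item the solution is local, in the sense that $\widehat\lambda=O_p(1)$;
\item for some $\rho>0$, the Jacobian $J(\lambda)=n^{-1}\partial F/\partial\lambda^\top$ satisfies $\|J(\lambda)^{-1}\|\le L_n=O_p(1)$ at all points of the segment from $0$ to $\widehat\lambda$ with $\|\lambda\|\le\rho$.
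\end{enumerate}
\end{itemize}
Then $n^{-1}\sum_i|\widehat w_i-\omega_i|=o_p(1)$ and $\widehat\theta_{\rm MEC}\pto\theta_{ATT}$. The same is true if C1 and the truncation are replaced by their consequence
\begin{equation}\label{eq:odds}
\frac1n\sum_{i\in\I_0}\{\widehat q_i-q(X_i)\}^2=o_p(1).
\end{equation}
\end{theorem}

\subsection{Comparison with the original conditions}

Theorem~\ref{thm:mec} contains Theorem~2 of LKK. They give two of their requirements only in words, and we explain how each is covered.

\paragraph{Stability of the odds.}
LKK allow truncation in defining the estimator and truncate at fixed levels in their simulations. Their proof passes from C1 to \eqref{eq:odds} by appealing to stability of the odds map. The last sentence of Theorem~\ref{thm:mec} covers any condition that justifies this step. Some such condition has to be read into their statement, since Appendix~\ref{app:example} shows that consistency can fail without one.

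\paragraph{Calibration regularity.}
LKK require a local solution, a locally smooth $F$ whose normalized Jacobian has a nonsingular limit, and a locally smooth $g^{-1}$. A solution in a fixed bounded neighborhood of zero satisfies C3(i). Their proof uses the second requirement to bound the inverse Jacobian between $0$ and $\widehat\lambda$, which is C3(ii). Either one suffices here, and the third requirement is dropped. Moreover, their proof yields $\widehat\lambda=o_p(1)$, so C3(i) holds under any reading of their conditions for which that proof is valid.

\paragraph{Cox regularity.}
LKK also assume the standard regularity conditions for the Cox model and uniform convergence of the score. We need neither.

\section{Discussion}
\label{sec:discussion}

The two halves of the proof share only the statement $\Delta_n=o_p(1)$. The calibration half does not involve survival analysis, and under C3(i) it uses only that $g$ is continuous and strictly increasing. The survival half applies to any nonnegative weights that converge in this sense, however they were obtained.

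The argument gives no rate of convergence and does not address the validity of Wald intervals. We also leave Theorem~3 of LKK as it stands. It compares two variance estimators by the Pythagorean identity for least squares and does not depend on consistency.

\appendix
\section{Proofs of the Main Theorems and a Counterexample}

\subsection{Proof of Theorem~\ref{thm:score}}

\paragraph{Notation.}
Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of everything else. For random variables $Z_1,\dots,Z_n\ge0$, which may depend on $n$ and on each other,
\begin{equation}\label{eq:index}
\frac1n\sum_{i=1}^nZ_i=o_p(1)\quad\Longrightarrow\quad Z_\iota=o_p(1),
\end{equation}
by Markov's inequality given the $Z_i$. If the $Z_i$ are bounded by a constant, the converse holds by bounded convergence, because the average and $Z_\iota$ have the same mean. Fix $\theta$, and write $\overline A(t)=\overline A(t;\theta)$ and $\overline a=e^\theta r_1/(r_0+e^\theta r_1)$.

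\paragraph{The population score.}
By \eqref{eq:transport}, the density $\omega I(A=a)/p_1$ defines a probability measure $Q_a$. Under $Q_a$, the time $T$ has the law of $T^a$ given $A=1$, by A1, A2, and \eqref{eq:transport}. It is independent of $C$ by \eqref{eq:cens}, since $\omega$ is a function of $(X,A)$. Hence
\[
p_1Q_a(\delta=1,\,Y\in dt)
=p_1Q_a(C\ge t)\,Q_a(T\ge t)\,\alpha_a(t)\,dt
=r_a(t)\alpha_a(t)\,dt .
\]
These are finite measures, and \eqref{eq:ph} gives
\begin{equation}\label{eq:mean}
\E[\omega\delta\{A-\overline a(Y)\}]
=\int_0^\infty\bigl\{(1-\overline a)\,e^{\theta_{ATT}}r_1-\overline a\,r_0\bigr\}\alpha_0\,dt
=U(\theta).
\end{equation}

\paragraph{Limit of the weighted score.}
Replacing $v$ by $\omega$ changes $R_a(t)$ by at most $\Delta_n$. Given $\iota$ and $O_\iota$, the terms $\omega_jI(A_j=a,Y_j\ge Y_\iota)$ with $j\ne\iota$ are independent, lie in $[0,1/\epsilon]$, and have mean $r_a(Y_\iota)$. The term $j=\iota$ contributes at most $1/(n\epsilon)$. Thus, by Chebyshev's inequality,
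\[
R_a(Y_\iota)-r_a(Y_\iota)=o_p(1),\qquad a=0,1.
\]
The zero set $N$ of $r_0(t)+r_1(t)=\E\{\omega I(Y\ge t)\}$ is empty or a half-line, and $\E\{\omega I(Y\in N)\}=0$ by monotone convergence. So the denominator of $\overline a(Y_\iota)$ is almost surely positive on $\{\omega_\iota>0\}$. As the law of $O_\iota$ does not depend on $n$, the reciprocal of this denominator is $O_p(1)$ on that event. Therefore $\omega_\iota|\overline A(Y_\iota)-\overline a(Y_\iota)|=o_p(1)$. Since $\overline A$ and $\overline a$ lie in $[0,1]$, the converse of \eqref{eq:index} yields
\[
\Bigl|\frac1nU_n^v(\theta)-\frac1n\sum_{i=1}^n\omega_i\delta_i\{A_i-\overline a(Y_i)\}\Bigr|
\le\Delta_n+\frac1n\sum_{i=1}^n\omega_i|\overline A(Y_i)-\overline a(Y_i)|=o_p(1).
\]
The law of large numbers and \eqref{eq:mean} now prove \eqref{eq:U}.

\paragraph{Conclusion.}
If $\theta_{ATT}$ is the only root of $U$, the integral in \eqref{eq:U} is positive for $\theta\ne\theta_{ATT}$. For each $\eta>0$ we then have, with probability tending to one,
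\[
U_n^v(\theta_{ATT}-\eta)>0>U_n^v(\theta_{ATT}+\eta).
\]
The ratio $\overline A(t;\theta)$ is continuous and nondecreasing in $\theta$, so $U_n^v$ is continuous and nonincreasing. On this event it has a root, and all its roots are within $\eta$ of $\theta_{ATT}$. \qed

\subsection{Proof of Theorem~\ref{thm:mec}}

On the event that $F$ has no root, whose probability tends to zero, set $\widehat\lambda=0$ and $\widehat w=\widehat d$.

\paragraph{Balance of the baseline weights.}
When working in fold $k$, condition on the source indicators, the split, and the two functions fitted outside that fold. The $X_i$ in the fold are then independent, each with the covariate law of its own source. Conditional Markov inequalities give $n^{-1}\sum_i\|\widehat h_i\|^2=O_p(1)$ from C2, and give \eqref{eq:odds} from C1 because $|\widehat q_i-q(X_i)|\le|\widehat\pi_i-\pi(X_i)|/(\epsilon\epsilon')$. This is the only use of C1 and the truncation. By \eqref{eq:odds} and \eqref{eq:transport}, $n^{-1}\sum_{i\in\I_0}\widehat q_i\pto p_1$. The normalizing factor in $\widehat d_i$ therefore tends to one in probability, and
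\begin{equation}\label{eq:d}
\frac1n\sum_{i=1}^n(\widehat d_i-\omega_i)^2=o_p(1).
\end{equation}
Let $B_k=n^{-1}\sum_{i\in\J^{(k)}}(1-2A_i)\omega_i\widehat h_i$. By C2, its conditional variance is $O_p(1/n)$. By \eqref{eq:transport}, stratification, and C2, its conditional mean is
\[
n^{-1}(n_{0k}p_1/p_0-n_{1k})\,\E_1\widehat h^{(-k)}(X)=o_p(1).
\]
So $B_k=o_p(1)$, and \eqref{eq:d} with the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:balance}
\frac1nF(0)=\sum_{k=1}^KB_k+\frac1n\sum_{i\in\I_0}(\widehat d_i-\omega_i)\widehat h_i=o_p(1).
\end{equation}

\paragraph{Reduction to C3(i).}
Suppose that C3(ii) holds and $\widehat\lambda\ne0$, and put $u=\widehat\lambda/\|\widehat\lambda\|$. By \eqref{eq:dual}, the function $s\mapsto n^{-1}u^\top F(su)$ is nondecreasing on $[0,\|\widehat\lambda\|]$ and vanishes at the right endpoint. For $s\le\rho$ its slope is at least $1/L_n$, since $J$ is symmetric and positive semidefinite. Thus $\min(\|\widehat\lambda\|,\rho)\le L_n\|F(0)\|/n=o_p(1)$, and C3(i) holds.

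\paragraph{Convergence of the calibrated weights.}
From \eqref{eq:dual}, C3(i), and \eqref{eq:balance},
\[
\frac1n\sum_{i=1}^n(\widehat w_i-\widehat d_i)\{g(\widehat w_i)-g(\widehat d_i)\}
=\frac1n\widehat\lambda^\top\{F(\widehat\lambda)-F(0)\}
=-\frac1n\widehat\lambda^\top F(0)=o_p(1).
\]
Every summand is nonnegative, so the summand with index $\iota$ is $o_p(1)$ by \eqref{eq:index}. Likewise $\widehat d_\iota-\omega_\iota=o_p(1)$ by \eqref{eq:d}, so $\widehat d_\iota\le2/\epsilon$ with probability tending to one. Now fix $\eta>0$. If $w>0$, $0<d\le2/\epsilon$, and $|w-d|\ge2\eta$, then taking $m=\min(w,d)$ shows that
\[
(w-d)\{g(w)-g(d)\}\ge2\eta\min_{0\le m\le2/\epsilon}\{g(m+2\eta)-g(m+\eta)\}.
\]
The right side is a positive constant, because $g$ is continuous and strictly increasing. Hence $\widehat w_\iota-\widehat d_\iota=o_p(1)$, and so $\widehat w_\iota-\omega_\iota=o_p(1)$.

\paragraph{Conclusion.}
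Write
\[
\frac1n\sum_{i=1}^n|\widehat w_i-\omega_i|
=\frac1n\sum_{i=1}^n(\widehat w_i-\omega_i)+\frac2n\sum_{i=1}^n(\omega_i-\widehat w_i)_+ .
\]
The intercept in the calibration constraint gives $n^{-1}\sum_i\widehat w_i=2n_1/n\pto2p_1=\E\omega$, so the first term is $o_p(1)$. The second is $o_p(1)$ by the converse of \eqref{eq:index}, since $0\le(\omega_i-\widehat w_i)_+\le1/\epsilon$. Theorem~\ref{thm:score} with $v=\widehat w$ gives $\widehat\theta_{\rm MEC}\pto\theta_{ATT}$. \qed

\subsection{Failure of Consistency without Stability of the Odds}
\label{app:example}

This example is not used in the proofs. Let $X$ be uniform on $(0,1)$, with $\pi\equiv1/2$, $T^0=T^1=X$, and $C=1/2$. The assumptions of Section~\ref{sec:setting} hold, and $\theta_{ATT}=0$ is the unique root of $U$. Take $G(u)=u^2/2$, $\widehat h^{(-k)}\equiv1$, and the untruncated score
\[
\widehat\pi^{(-k)}(x)=
\begin{cases}
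n/(n+1),&x\le n^{-1/2},\\
1/2,&x>n^{-1/2}.
\end{cases}
\]
The mean squared error in C1 is at most $n^{-1/2}$, and C2 is trivial. Also $g^{-1}$ is the identity, $F(\lambda)=n_0\lambda$, and $\widehat\lambda=0$, so all three calibration requirements of LKK hold.

There are $\{1+o_p(1)\}\sqrt n/2$ controls with $X_i\le n^{-1/2}$, each with $\widehat q_i=n$. They carry a fraction $1-o_p(1)$ of the total control weight $n_1$, and for $n>4$ all of them fail by time $n^{-1/2}$. Up to that time, $R_0\le1/2+o_p(1)$ and $R_1\ge1/2-o_p(1)$. For fixed $\theta$, the controls therefore contribute at most $-e^\theta/\{2(1+e^\theta)\}+o_p(1)$ to $n^{-1}U_n^{\widehat w}(\theta)$.

The treated patients contribute $o_p(1)$. Indeed, only $o_p(n)$ of them fail by time $n^{-1/2}$, and throughout $(n^{-1/2},1/2]$ we have $R_0=o_p(1)$ and $R_1\ge1/4-o_p(1)$. Thus, with probability tending to one, $U_n^{\widehat w}(-1)<0$ and every root lies below $-1$.

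\begin{thebibliography}{99}

\bibitem[Andersen and Gill(1982)]{andersen1982}
P.~K. Andersen and R.~D. Gill.
Cox's regression model for counting processes: A large sample study.
\emph{Annals of Statistics}, 10(4):1100--1120, 1982.

\bibitem[Binder(1992)]{binder1992}
D.~A. Binder.
Fitting Cox's proportional hazards models from survey data.
\emph{Biometrika}, 79(1):139--147, 1992.

\bibitem[Burger and Osher(2004)]{burger2004}
M.~Burger and S.~Osher.
Convergence rates of convex variational regularization.
\emph{Inverse Problems}, 20(5):1411--1421, 2004.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{Econometrics Journal}, 21(1):C1--C68, 2018.

\bibitem[Cox(1975)]{cox1975}
D.~R. Cox.
Partial likelihood.
\emph{Biometrika}, 62(2):269--276, 1975.

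\bibitem[Deville and S\"arndal(1992)]{deville1992}
J.-C. Deville and C.-E. S\"arndal.
Calibration estimators in survey sampling.
\emph{Journal of the American Statistical Association}, 87(418):376--382, 1992.

\bibitem[Hern\'an et~al.(2000)]{hernan2000}
M.~A. Hern\'an, B.~Brumback, and J.~M. Robins.
Marginal structural models to estimate the causal effect of zidovudine on the survival of HIV-positive men.
\emph{Epidemiology}, 11(5):561--570, 2000.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Technical report, 1993. arXiv:1107.3806.

\bibitem[Lee and Kim(2026)]{leekim2026}
S.~Y. Lee and J.~K. Kim.
MEC: Machine-learning-assisted generalized entropy calibration for semi-supervised mean estimation.
arXiv:2604.05446, 2026.

\bibitem[Lee et~al.(2026)]{lkk2026}
S.~Y. Lee, Y.~Kwon, and J.~K. Kim.
MEC-Cox: Machine-learning-assisted generalized entropy calibration for ATT marginal hazard-ratio estimation.
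arXiv:2606.08305, 2026.

\bibitem[Scheff\'e(1947)]{scheffe1947}
H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{Annals of Mathematical Statistics}, 18(3):434--438, 1947.

\bibitem[van der Vaart(1998)]{vdv1998}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem[Zhang et~al.(2026)]{zhang2026}
B.~Zhang, Y.~Chen, Y.~Du, and T.~Wang.
Bridging balancing weights and augmentation in covariate-adjusted analyses with time-to-event endpoints: Theory and practical recommendations.
arXiv:2608.06774, 2026.

\bibitem[Zhao et~al.(2026)]{zhao2026}
Z.~Zhao, C.~Yang, and F.~Li.
Propensity score weighted Cox regression for survival outcomes in observational studies with multiple or factorial treatments.
arXiv:2601.22572, 2026.

\end{thebibliography}

\end{document}
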